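\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dv}{\mathrm d}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\U}{\mathrm U}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bw}{\mathbf w}

\title{A short unified proof for rank-$1$ Randomised Horn Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a fixed Hermitian, positive definite or unitary complex matrix with simple
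spectrum be perturbed in one Haar-distributed direction, additively in the first
case and multiplicatively in the other two. The resulting eigenvalue densities are
known, and have been derived by harmonic analysis and from secular equations with
Cauchy's determinant. We obtain all three from one short argument. In suitable
coordinates the perturbed characteristic polynomial equals a first-order Taylor
polynomial of the unperturbed one. Evaluating this identity gives the interlacing
condition. Differentiating it gives the normalised density as the quotient of two
values of the same Vandermonde determinant.
\end{abstract}

\section{Introduction and Main Results}\label{S1}

Horn's problem~\cite{Ho62} asks which spectra can occur for $C=A+B$ when the
spectra of the Hermitian matrices $A$ and $B$ are prescribed. The answer, due to
Klyachko~\cite{Kl98} and to Knutson and Tao~\cite{KT99}, consists of the trace
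identity and a system of linear inequalities. If the eigenvectors of $B$ are drawn
from the Haar measure, one may ask for the law of the spectrum and not merely for
its range. In general this law is expressed by a multiple Fourier
integral~\cite{Zu18}. The same question arises for products of positive definite
matrices and for products of unitary matrices.

All three questions have a closed answer when $B$ differs from the neutral element
by a matrix of rank $1$. The formula for sums goes back to Frumkin and
Goldberger~\cite{FG06}; see also Faraut~\cite{Fa19}. The formula for unitary
matrices is due to Forrester and Zhang~\cite{FZ19}, building on Forrester and
Rains~\cite{FR06}. Zhang, Kieburg and Forrester~\cite{ZKF} added the positive
definite case and derived the three formulas by spherical transforms. Their proof
uses group integrals, inversion theorems, heat kernel regularisations, a
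generalised Andr\'eief identity and estimates for removing the regularisations.

The simplest earlier proof that we know is the algebraic one in~\cite{FZ19}. It
solves a secular equation for the squared moduli of the components of the random
direction and differentiates the solution. For sums, the resulting Jacobian is
reduced to Cauchy's double alternant, which is then evaluated
\cite[\S2.2]{FZ19}. The unitary case has its own interlacing argument
\cite[\S3.3]{FZ19}, and takes its Jacobian from a second computation with Cauchy's
determinant \cite[Lemma~2]{FR06}. A remark in~\cite{ZKF} indicates how to adapt the
method to positive definite matrices.

We give a single, self-contained proof of the three formulas in which the only
determinant evaluation needed for the Jacobian is Vandermonde's. The statement is
the following.

\begin{theorem}[Rank-$1$ Randomised Horn Problems, {\cite[Theorem 1]{ZKF}}]\label{thm}
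Let $\ba=\diag(a_1,\ldots,a_n)$ and $\bb=\diag(b,0,\ldots,0)$ be real, with
$a_1>\cdots>a_n$ and $b>0$. Let $V\in\U(n)$ be Haar distributed, and let
$U\in\U(n)$ be fixed, or random and independent of $V$. For
$\bc=\diag(c_1,\ldots,c_n)$ with $c_1\ge\cdots\ge c_n$ put
$\sigma=\sum_{j=1}^n(c_j-a_j)$ and $\Delta(\bc)=\prod_{k>l}(c_k-c_l)$. With $\chi$
the indicator function, the following are the densities of $\bc$ with respect to
$\dv c_1\cdots\dv c_n$.
\begin{enumerate}
\item (Sum on $\Herm(n)$) If $\bc$ is the spectrum of
$C=U\ba U^\dagger+V\bb V^\dagger$, then
\begin{equation}\label{p1}
p=\frac{(n-1)!}{b^{n-1}}\,\frac{\Delta(\bc)}{\Delta(\ba)}\,
\delta(b-\sigma)\,\chi_{c_1>a_1>\cdots>c_n>a_n}.
\end{equation}
\item (Product on $\Herm_+(n)$) If $e^{\bc}$ is the spectrum of
$C=Ue^{\ba/2}U^\dagger Ve^{\bb}V^\dagger Ue^{\ba/2}U^\dagger$, then
\begin{equation}\label{p2}
p=\frac{(n-1)!}{(e^b-1)^{n-1}}\,\frac{\Delta(e^{\bc})}{\Delta(e^{\ba})}\,
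\delta(b-\sigma)\,\chi_{c_1>a_1>\cdots>c_n>a_n}.
\end{equation}
\item (Product on $\U(n)$) Assume also $a_1-a_n<2\pi$ and $b<2\pi$. If $e^{i\bc}$
is the spectrum of $C=Ue^{i\ba}U^\dagger Ve^{i\bb}V^\dagger$, with all
$c_k\in(a_n,a_n+2\pi]$, then
\begin{equation}\label{p3}
p=\frac{i^{n-1}(n-1)!}{(e^{ib}-1)^{n-1}}\,\frac{\Delta(e^{i\bc})}{\Delta(e^{i\ba})}\,
\delta_{2\pi}(b-\sigma)\,\chi_{2\pi+a_n\ge c_1>a_1>\cdots>c_n>a_n},
\end{equation}
where $\delta_{2\pi}(u)=\sum_{m\in\Z}\delta(u-2\pi m)$.
\end{enumerate}
\end{theorem}

The factor $\delta(b-\sigma)$ has its usual meaning: $\sigma=b$ almost surely, and
the remaining factors give the density of $(c_1,\ldots,c_{n-1})$ once $c_n$ has
been eliminated. Since $c_j<a_{j-1}$ for $j\ge2$, the indicator in~\eqref{p3}
forces $0<\sigma\le2\pi$, so $\delta_{2\pi}$ may be read as $\delta$ there.

The hypotheses of case~3 include the range $a_j,b\in(-\pi,\pi]$, $b>0$,
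of~\cite{ZKF}. We have also corrected two slips in the statement given there. The
factor $e^{i\bb}$ in case~3 is printed as $e^{\bb}$. The indicator in case~2
carries the extra inequality $a_n>0$, which changes nothing when it holds and has
to be dropped when it fails.

Several ingredients of our proof are borrowed. The rank-$1$ determinant formula,
the uniform weights on a simplex and the product formula for these weights are
those of~\cite{Ba01,FR05,FR06,FZ19}. Regarding a rank-$1$ update as a first-order
differential operator on characteristic polynomials is familiar from Marcus,
Spielman and Srivastava~\cite{MSS15}. The idea of using the coefficients of a
polynomial as linear coordinates, with a Vandermonde Jacobian, comes from
Anderson's proof of the Selberg integral~\cite{An91}. The way we compute that
Jacobian is classical; see~\cite{PS08} for roots on the circle. Our contribution
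is to combine these in one identity, valid in all three cases, and to
differentiate it \emph{before} solving for the weights. The same matrix-valued
function then appears on both sides, once at $\bc$ and once at $\ba$.

Section~\ref{S2} contains the identity and the determinant, and Section~\ref{S3}
deduces Theorem~\ref{thm}. Throughout, diagonal matrices are identified with
vectors, and $I$ is the identity matrix.

\section{Characteristic Polynomials on $\Herm(n)$, $\Herm_+(n)$ and $\U(n)$}\label{S2}

For $n=1$ each part of Theorem~\ref{thm} says that $c=a+b$. To treat the three
group laws together, put $\kappa=0,1,i$ in cases $1,2,3$, respectively, and let
\[
\varphi(u)=\int_0^ue^{\kappa t}\,\dv t,\qquad\text{so that}\qquad
\varphi'(u)=e^{\kappa u}=1+\kappa\varphi(u).
\]
The relation $c=a+b$ gives $\varphi(c)=\varphi(a)+\varphi(b)\varphi'(a)$, a
first-order Taylor formula without remainder. Lemma~\ref{l1} below is its matrix
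version. Assume from now on that $n\ge2$, and write
\[
x_j=\varphi(a_j),\qquad y_k=\varphi(c_k),\qquad\tau=\varphi(b).
\]
The $x_j$ are distinct and $\tau\ne0$. A quotient of Vandermonde determinants is
unchanged by a common affine substitution, so in all three cases the prefactor in
Theorem~\ref{thm} is
\begin{equation}\label{goal}
\frac{(n-1)!}{\tau^{n-1}}\,\frac{\Delta(\by)}{\Delta(\bx)}.
\end{equation}
For any $\bc\in\R^n$ define the polynomials
\[
P_{\bc}(z)=\prod_{l=1}^n(z-y_l),\qquad
\partial_kP_{\bc}(z)=\frac{\partial P_{\bc}(z)}{\partial c_k}
=-(1+\kappa y_k)\prod_{l\ne k}(z-y_l).
\]
Their values at $\bc=\ba$ are denoted by $P_{\ba}$ and $\partial_kP_{\ba}$.

\begin{lemma}[Exact Linearisation]\label{l1}
Let $v$ be the first column of $U^\dagger V$, and let $\bc$ describe the spectrum
of $C$ as in Theorem~\ref{thm}. Then, with $w_j=|v_j|^2$,
\begin{equation}\label{key}
P_{\bc}=P_{\ba}+\tau\sum_{j=1}^nw_j\,\partial_jP_{\ba}.
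\end{equation}
\end{lemma}

\begin{proof}
In case~1, $C$ is similar to $\ba+b\,vv^\dagger$. In cases 2 and 3 it is similar
to $e^{\kappa\ba}(I+\kappa\tau\,vv^\dagger)$, and we pass to $(C-I)/\kappa$. In
each case, therefore, the $y_k$ are the eigenvalues of
$\bx+\tau e^{\kappa\ba}vv^\dagger$. From $\det(I-uv^\dagger)=1-v^\dagger u$ we get
\[
P_{\bc}(z)=P_{\ba}(z)\Bigl(1-\tau\sum_{j=1}^n
\frac{e^{\kappa a_j}|v_j|^2}{z-x_j}\Bigr),
\]
which is~\eqref{key}.
\end{proof}

The derivatives of $P_{\bc}$ at constant $\sigma$ are as follows. For $k<n$, the
identity
$(1+\kappa y_k)(z-y_n)-(1+\kappa y_n)(z-y_k)=(1+\kappa z)(y_k-y_n)$ gives
\begin{equation}\label{G}
(\partial_k-\partial_n)P_{\bc}(z)=-(1+\kappa z)\,G_k(z),\qquad
G_k(z)=(y_k-y_n)\prod_{l\ne k,n}(z-y_l).
\end{equation}

\begin{lemma}[Roots and Coefficients]\label{l2}
Let $M(\bc)$ be the square matrix of size $n-1$ whose $k$-th column lists the
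coefficients of $1,z,\ldots,z^{n-2}$ in $G_k$. If the $y_k$ are distinct, then
$\det M(\bc)=\pm\Delta(\by)$, with a sign that depends only on $n$.
\end{lemma}

\begin{proof}
Multiplying $M(\bc)$ from the left by the Vandermonde matrix of
$\by'=(y_1,\ldots,y_{n-1})$ gives the matrix $[G_k(y_j)]_{j,k<n}$, which is
diagonal. Hence
\[
\Delta(\by')\det M(\bc)=\prod_{k<n}\ \prod_{l\le n,\ l\ne k}(y_k-y_l)
=\pm\Delta(\by')\Delta(\by).\qedhere
\]
\end{proof}

\section{Randomised Horn Problems and Proof of Theorem~\ref{thm}}\label{S3}

The polynomials $\partial_jP_{\ba}$ are non-zero multiples of the Lagrange basis
for the nodes $x_1,\ldots,x_n$, and $P_{\bc}-P_{\ba}$ has degree less than $n$.
So for \emph{every} $\bc\in\R^n$, equation~\eqref{key} has a unique solution
$\bw=\bw(\bc)\in\C^n$, and this solution is smooth in $\bc$. Put
\begin{align*}
S&=\{\bw\in\R^n:\ w_1,\ldots,w_n>0,\ w_1+\cdots+w_n=1\},\\
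D&=\{\bc\in\R^n:\ \sigma=b,\ c_1>a_1>\cdots>c_n>a_n,
\text{ and in case 3 also }c_1<a_n+2\pi\}.
\end{align*}
We use the first $n-1$ entries as coordinates on both sets. In these coordinates
$D$ is open, and it agrees up to a null set with the support prescribed in
Theorem~\ref{thm}.

\subsubsection*{Step 1: The map $\bc\mapsto\bw(\bc)$ is a bijection from $D$ onto $S$}

Compare the coefficients of $z^{n-1}$ in~\eqref{key} if $\kappa=0$. If
$\kappa\ne0$, divide by $P_{\ba}$ and set $z=-1/\kappa$, where
$z-\varphi(u)=-e^{\kappa u}/\kappa$; this gives
$e^{\kappa\sigma}=1+\kappa\tau\sum_jw_j$. Either way,
\begin{equation}\label{sum}
w_1+\cdots+w_n=\varphi(\sigma)/\varphi(b).
\end{equation}
Next, with $s(u)=u,\ 2\sinh(u/2),\ 2\sin(u/2)$ in the three cases, we have
\begin{equation}\label{half}
\varphi(u)-\varphi(t)=e^{\kappa(u+t)/2}s(u-t),\qquad\tau=e^{\kappa b/2}s(b).
\end{equation}
Setting $z=x_j$ in~\eqref{key} therefore yields
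\begin{equation}\label{w}
w_j=\frac{\prod_k(y_k-x_j)}{\tau e^{\kappa a_j}\prod_{k\ne j}(x_k-x_j)}
=\varepsilon\,\frac{\prod_ks(c_k-a_j)}{s(b)\prod_{k\ne j}s(a_k-a_j)},
\qquad\varepsilon=e^{\kappa(\sigma-b)/2}.
\end{equation}

Call $\bc$ \emph{admissible} if $c_1\ge\cdots\ge c_n$ and, in case~3, all $c_k$
lie in $(a_n,a_n+2\pi]$. An admissible $\bc$ is determined by $P_{\bc}$, hence by
$\bw(\bc)$. For such $\bc$, each non-zero factor $s(u)$ in~\eqref{w} has the sign
of $u$. So, if $w_j\neq0$, then
\begin{equation}\label{sign}
\operatorname{sign}(w_j/\varepsilon)=(-1)^{N_j-j},\qquad N_j=\#\{k:c_k>a_j\}.
\end{equation}
If $\bc\in D$, then $\varepsilon=1$, $N_j=j$ and no factor vanishes. Thus
$\bw(\bc)\in S$ by~\eqref{sum} and~\eqref{sign}.

Conversely, let $\bc$ be admissible with $\bw(\bc)\in S$. In cases 1 and~2,
\eqref{sum} gives $\sigma=b$ and so $\varepsilon=1$. In case~3 it gives
$\sigma\in b+2\pi\Z$, so $\varepsilon=\pm1$, and~\eqref{sign} with $j=n=N_n$ shows
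that again $\varepsilon=1$. Hence $N_j\equiv j\pmod2$ for all $j$. As
$0\le N_1\le\cdots\le N_n\le n$, this forces $N_j=j$. No factor in~\eqref{w}
vanishes, so the strict inequalities defining $D$ hold. In case~3 they imply
$0<\sigma<2\pi$, whence $\sigma=b$. Thus $\bc\in D$.

Finally, every $\bw\in S$ equals $(|v_j|^2)_{j=1}^n$ for some unit vector $v$. The
corresponding matrix $C$ is Hermitian, positive definite or unitary, so its
spectrum is described by an admissible $\bc$. By Lemma~\ref{l1} we have
$\bw(\bc)=\bw$, and therefore $\bc\in D$. This completes Step~1.

\subsubsection*{Step 2: Change of variables}

Let $J=[\partial w_j/\partial c_k]_{j,k<n}$ be the Jacobian matrix of the
bijection. Differentiate~\eqref{key} along $D$, where $\sum_kc_k$ and $\sum_jw_j$
are constant:
\[
(\partial_k-\partial_n)P_{\bc}
=\tau\sum_{j<n}J_{jk}\,(\partial_j-\partial_n)P_{\ba},\qquad k<n.
\]
After cancelling the factor $-(1+\kappa z)$ of~\eqref{G}, this reads
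\begin{equation}\label{MJ}
M(\bc)=\tau\,M(\ba)\,J.
\end{equation}
Lemma~\ref{l2}, followed by~\eqref{half} and $\sigma=b$, now gives
\begin{equation}\label{J}
\det J=\frac1{\tau^{n-1}}\,\frac{\Delta(\by)}{\Delta(\bx)}
=\frac1{s(b)^{n-1}}\prod_{j<k}\frac{s(c_j-c_k)}{s(a_j-a_k)}>0.
\end{equation}

The matrix $U^\dagger V$ is Haar distributed, so $v$ has the law of $g/\|g\|$ for
a standard complex Gaussian vector $g$. The $|g_j|^2$ are independent standard
exponential variables, and the substitution $|g_j|^2=rw_j$ turns their joint law
into $r^{n-1}e^{-r}\,\dv r\,\dv w_1\cdots\dv w_{n-1}$. Thus $(|v_j|^2)_{j=1}^n$
has the constant density $(n-1)!$ on $S$. By Lemma~\ref{l1} and Step~1, $\bc$ lies
in $D$ almost surely and has the density $(n-1)!\det J$ there. By~\eqref{J} this
is~\eqref{goal}, which proves \eqref{p1}, \eqref{p2} and~\eqref{p3}.\qed

\begin{remark}
The proofs in~\cite{FR06,FZ19} differentiate the product in~\eqref{w}, and this is
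what produces the Cauchy matrix $[1/(x_j-y_k)]$. Above, the product serves only to
determine signs. The Jacobian comes from~\eqref{key}, in which $\ba$ and $\bc$ are
separated, and so it arrives in the factorised form~\eqref{MJ}.
\end{remark}

\begin{remark}
The law of $v$ entered only in the last paragraph of the proof. If the weights
$|v_j|^2$ have any density $f$ on $S$, then $\bc$ has the density
$f(\bw(\bc))\det J$ on $D$, with $\bw(\bc)$ and $\det J$ given by~\eqref{w}
and~\eqref{J}. Dirichlet densities $f$ are the ones that arise in~\cite[\S3]{FZ19}
for repeated eigenvalues and for real symmetric matrices.
\end{remark}

\section{Conclusion}\label{S4}

For a fixed matrix with simple spectrum, the three rank-$1$ Horn densities express
one fact: by~\eqref{key}, the characteristic polynomial is uniformly distributed
on a simplex. The interlacing condition describes this simplex in terms of roots.
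The numerator $\Delta(\by)$ is the Jacobian from roots to coefficients, and the
denominator $\tau^{n-1}\Delta(\bx)$ is the Jacobian from weights to coefficients.
The argument is specific to rank $1$. For perturbations of higher rank the
characteristic polynomial also involves higher minors of $U^\dagger V$, and we
make no claim about that case.

\begin{thebibliography}{99}

\bibitem{An91} G.~W. Anderson, A short proof of Selberg's generalized beta
formula, \emph{Forum Math.} \textbf{3} (1991), 415--417.

\bibitem{Ba01} Yu. Baryshnikov, GUEs and queues, \emph{Probab. Theory Related
Fields} \textbf{119} (2001), 256--274.

\bibitem{Fa19} J. Faraut, Horn's problem and Fourier analysis, \emph{Tunisian J.
Math.} \textbf{1} (2019), 585--606.

\bibitem{FR05} P.~J. Forrester and E.~M. Rains, Interpretations of some parameter
dependent generalizations of classical matrix ensembles, \emph{Probab. Theory
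Related Fields} \textbf{131} (2005), 1--61.

\bibitem{FR06} P.~J. Forrester and E.~M. Rains, Jacobians and rank 1 perturbations
relating to unitary Hessenberg matrices, \emph{Int. Math. Res. Not.} (2006),
Art.~ID 48306; arXiv:math/0505552.

\bibitem{FZ19} P.~J. Forrester and J. Zhang, Corank-1 projections and the
randomised Horn problem, \emph{Tunisian J. Math.} \textbf{3} (2021), 55--73;
arXiv:1905.05314.

\bibitem{FG06} A. Frumkin and A. Goldberger, On the distribution of the spectrum
of the sum of two Hermitian or real symmetric matrices, \emph{Adv. in Appl. Math.}
\textbf{37} (2006), 268--286.

\bibitem{Ho62} A. Horn, Eigenvalues of sums of Hermitian matrices, \emph{Pacific
J. Math.} \textbf{12} (1962), 225--241.

\bibitem{Kl98} A.~A. Klyachko, Stable bundles, representation theory and Hermitian
operators, \emph{Selecta Math. (N.S.)} \textbf{4} (1998), 419--445.

\bibitem{KT99} A. Knutson and T. Tao, The honeycomb model of $GL_n(\C)$ tensor
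products I: proof of the saturation conjecture, \emph{J. Amer. Math. Soc.}
\textbf{12} (1999), 1055--1090.

\bibitem{MSS15} A.~W. Marcus, D.~A. Spielman and N. Srivastava, Interlacing
families II: mixed characteristic polynomials and the Kadison--Singer problem,
\emph{Ann. of Math.} \textbf{182} (2015), 327--350.

\bibitem{PS08} K.~L. Petersen and C.~D. Sinclair, Conjugate reciprocal polynomials
with all roots on the unit circle, \emph{Canad. J. Math.} \textbf{60} (2008),
1149--1167; arXiv:math/0511397.

\bibitem{ZKF} J. Zhang, M. Kieburg and P.~J. Forrester, Harmonic analysis for
rank-1 randomised Horn problems, arXiv:1911.11316.

\bibitem{Zu18} J.-B. Zuber, Horn's problem and Harish-Chandra's integrals.
Probability density functions, \emph{Ann. Inst. Henri Poincar\'e D} \textbf{5}
(2018), 309--338; arXiv:1705.01186.

\end{thebibliography}

\end{document}
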